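\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\ri}{\mathbf i}
\newcommand{\E}{\mathbb E}
\newcommand{\cbfc}{C_{\mathrm{BFC}}}
\newcommand{\csep}{C_{\mathrm{sep}}}
\newcommand{\cwy}{C_{\mathrm{Wy}}}
\newcommand{\fprom}{\mathcal F_m^{\mathrm P}}
\newcommand{\ftot}{\mathcal F_m^{\mathrm T}}
\newcommand{\fxor}{\mathcal F_m^{\oplus}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\sloppy

\title{Separation fails for Boolean function computation with a split receiver: Wyner's common information as a capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean function computation via channels, a receiver evaluates a function of an $m$-bit message, and the transmitter does not know which function. The known capacity bounds involve the channel only through its Shannon capacity $C$. We show that $C$ no longer determines what can be computed when the description of the function is split between two nodes. One node observes the channel, the two exchange at most $2^{\sqrt m}$ bits, errors are measured in the worst case, and the transmitter shares no randomness with them. We construct a single sequence of function classes, of Hamming weight at most one, whose computation capacity over every discrete memoryless channel equals Wyner's common information between input and output, maximized over the input distribution. A strong converse holds. For the same classes, separate channel coding achieves exactly $C$, and no class allows a larger relative gain. The gain is unbounded over the set of channels, and it is present for every channel that is not equivalent to a noiseless one. Any gain requires exponentially long descriptions, such as truth tables. We also treat the functions of weight at most $2^{\gamma m}$, given as the difference of two truth tables, with one-way communication between the nodes. Here separation achieves exactly the lower bound of Zhu and Frey, while joint coding over erasure channels of vanishing capacity asymptotically achieves their upper bound.
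\end{abstract}

\section{Introduction}

We ask whether a noisy channel can be replaced by a bit pipe when it is used to compute Boolean functions. As an example, suppose that a sensor reports a status word $i\in\{0,1\}^m$ over a radio link. The link ends at a \emph{gateway}, which is connected to a \emph{controller} by a wired \emph{bus}. The gateway stores a current table $a:\{0,1\}^m\to\{0,1\}$ of the status words that require an alarm. The controller stores an older version $b$, which differs from $a$ in at most $S$ entries. To learn whether its entry for the present status is out of date, the controller needs the value
\begin{align}
f(i)=a(i)\oplus b(i). \label{eq:intro}
\end{align}
The sensor knows neither table, and no single node knows $f$. The bus can carry the received signal many times over, but it cannot carry a table. The usual design protects the radio link with an error-correcting code and runs the application on the resulting reliable bits. We will see that this design can lose a constant fraction of the rate, even with unlimited blocklength.

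When one receiver knows $f$, this is the Boolean function computation (BFC) problem of Zhu and Frey \cite{ZF0,ZF}, which extends identification \cite{AD} and $K$-identification \cite{Ahl}. For functions of a given Hamming weight, they determine how $m$ scales with the blocklength $n$, and they bound the computation capacity within a factor of two. For weight $2^{\gamma m}$ with $0<\gamma<1$, the best ratio $m/n$ lies between $\max\{C,C/(2\gamma)\}$ and $C/\gamma$. All their bounds depend on the channel only through its Shannon capacity $C$. Their codes, and the explicit codes of \cite{HYZ}, consist of a code for a noiseless link followed by a transmission code.

There is good reason to expect this structure to be optimal in general. By the network equivalence theorem of Koetter, Effros and M\'edard \cite{KEM}, independent point-to-point channels in any network can be replaced by bit pipes of the same capacities without changing which message rates can be delivered. The same holds for the reconstruction of correlated memoryless sources \cite{JE}. The familiar gains of joint coding in function computation \cite{NG,KND} come from the superposition of several transmitters, which does not occur here.

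The main contribution of this paper is to show that this equivalence does not extend to worst-case Boolean function computation, and to determine exactly how badly it can fail. The answer is given by
\begin{align}
\cwy:=\sup_{P_X}\ \min_{U:\,X-U-Y} I(X,Y;U), \label{eq:cwy}
\end{align}
the largest common information, in the sense of Wyner \cite{Wyner}, between the input $X$ and the output $Y$ of the channel. This quantity is known as the cost of simulating the channel without shared randomness \cite{Cuff,BDHSW}. Simulation has to reproduce the whole output distribution, whereas our receiver wants a single bit that is determined by the inputs. Nevertheless, Theorem \ref{thm:capacity} gives one computation problem whose capacity over \emph{every} discrete memoryless channel is $\cwy$, while separation achieves $C$. For this problem, a binary channel that erases half of its symbols is as good as a noiseless binary channel. The ratio $\cwy/C$ is unbounded, it is the largest gain that any problem allows, and it exceeds one unless the channel is equivalent to a noiseless one (Proposition \ref{prop:when}). Theorem \ref{thm:weight} treats the problem \eqref{eq:intro}. There, both ends of the interval found in \cite{ZF} are tight, for different channels.

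Logarithms are to base $2$, and $h_2$ is the binary entropy function. We write $\mc M=\{0,1\}^m$, and $\|P-P'\|$ for total variation distance. We use Pinsker's inequality in the weak form $\|P-P'\|^2\le D(P\|P')$. Throughout the paper,
\begin{align*}
t:=\lceil m^{2/3}\rceil,\qquad \theta:=2^{-t}.
\end{align*}

\section{Problem formulation, auxiliary results, and examples}

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\mc X$ and $\mc Y$. The Hamming weight of a function $f:\mc M\to\{0,1\}$ is $|f^{-1}[1]|$.

\begin{definition}[Split class]
A split class $\mc F$ consists of finite sets $\mc D_1,\mc D_2$ of descriptions, a set $\mc D\subseteq\mc D_1\times\mc D_2$, and a function $f_{a,b}:\mc M\to\{0,1\}$ for each $(a,b)\in\mc D$. The condition $(a,b)\in\mc D$ is the \emph{promise}. The class is \emph{total} if $\mc D=\mc D_1\times\mc D_2$.
\end{definition}

\begin{definition}[Split BFC code]
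An $(n,m,\mc F,B,\lambda_1,\lambda_2)$ code consists of distributions $(Q_i)_{i\in\mc M}$ on $\mc X^n$ and a two-party protocol with private coins, such that
\begin{itemize}
\item the transmitter, holding $i$, sends $X^n\sim Q_i$, and the gateway receives $Y^n$;
\item the gateway, holding $(Y^n,a)$, and the controller, holding $b$, exchange at most $B$ bits, after which the controller outputs a bit;
\item for all $i$ and all $(a,b)\in\mc D$, the output is wrong with probability at most $\lambda_1$ if $f_{a,b}(i)=1$, and at most $\lambda_2$ if $f_{a,b}(i)=0$.
\end{itemize}
The code is \emph{one-way} if only the gateway sends on the bus. A \emph{digital code with $K$ symbols} is defined in the same way, with $W^n$ replaced by a noiseless link that carries one of $K$ symbols.
\end{definition}

\begin{definition}[Computation capacity and separation rate]\label{def:capacity}
A rate $R>0$ is achievable for a sequence $\{\mc F_m\}_m$ of split classes if, for every $\lambda>0$ and all large $m$, there is an $(\lceil m/R\rceil,m,\mc F_m,B,\lambda,\lambda)$ code with $B\le 2^{\sqrt m}$. The computation capacity $\cbfc$ is the supremum of the achievable rates, or $0$ if there are none. The \emph{separation rate} is $\csep:=CR_0$, where $R_0$ is the computation capacity of the noiseless binary channel for the same sequence.
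\end{definition}

In the terminology of \cite{ZF}, we use the rate function $nR$. The separation rate is what the best digital codes achieve when they are combined with capacity-achieving transmission codes. The digital codes may be randomized and tailored to the class. The limit $2^{\sqrt m}$ only serves to make the converses stronger, as all our codes use $O(m\log^2m)$ bits on the bus.

\subsection{Wyner's common information}

For a distribution $\pi$ of $(X,Y)$, let $J(\pi)$ be the minimum of $I(X,Y;U)$ over finite-valued $U$ such that $X-U-Y$ is a Markov chain. Thus $\cwy=\sup_P J(P\times W)$, and $C\le\cwy\le\log|\mc X|$. We use the following known simulation theorem.

\begin{lemma}[{\cite[Theorem 1(f) with $r=0$]{BDHSW}; see also \cite{Cuff}}]\label{lem:sim}
Let $\delta,\epsilon>0$. For all large $n$ there are an integer $K\le 2^{n(\cwy+\delta)}$ and stochastic maps $\mc X^n\to\{1,\dots,K\}\to\mc Y^n$ whose composition is within total variation distance $\epsilon$ of $W^n(\cdot|x)$ for every $x\in\mc X^n$.
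\end{lemma}

We also need the fact that $J(\pi)$ limits the size of rectangles with many typical pairs. This is a form of Wyner's converse argument; see \cite{YAC} for related results on type graphs. A proof is given in Appendix A.

\begin{lemma}[Dense rectangles]\label{lem:rect}
For every $\pi$ and every $R<J(\pi)$ there is $\epsilon>0$ with the following property. Let $E\subseteq\mc X^n$ and $\Gamma\subseteq\mc Y^n$ be nonempty. If at least a fraction $2^{-\epsilon n}$ of the pairs in $E\times\Gamma$ have a joint type within $\epsilon$ of $\pi$ in every entry, then $|E||\Gamma|\le 2^{n(H(\pi)-R)}$.
\end{lemma}

\subsection{Lists and negligible sets}\label{sec:lists}

A \emph{list} is a subset of $\mc M$. In our codes, it is the set of messages that are compatible with the channel output.

\begin{definition}[Negligible set of lists]
A list $L$ is \emph{dense in} a nonempty set $A\subseteq\mc M$ if $|L\cap A|\ge\theta|A|$. A family $\mc A$ of nonempty subsets of $\mc M$ is \emph{light} if
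\begin{align*}
\sum_{A\in\mc A}\frac1{|A|}\le\theta^6 .
\end{align*}
A set $\mc N$ of lists is \emph{negligible} if there is a light family $\mc A$ such that every $L\in\mc N$ is dense in some $A\in\mc A$.
\end{definition}

Our functions are described by tables indexed by a collection $\mc L_m$ of lists. We now choose a collection that is rich enough for all channels, and whose members have short names.

For a joint $n$-type $Q$ on $\mc X\times\mc Y$, let $\mc T_Q\subseteq\mc X^n$ be the type class of its first marginal. Let $G_Q$ consist of the pairs in $\mc T_Q\times\mc Y^n$ whose joint type is within $n^{-0.4}$ of $Q$ in every entry. For a codebook $c:\mc M\to\mc T_Q$, define
\begin{align}
L_y:=\{i:(c(i),y)\in G_Q\},\quad
\Gamma(A):=\{y\in\mc Y^n: L_y\text{ is dense in }A\},\quad
\Phi(c):=\max_{A\ne\emptyset}|A||\Gamma(A)|. \label{eq:phi}
\end{align}
Fix a codebook $c_Q$ that minimizes $\Phi$. The collection $\mc L_m$ consists of
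\begin{itemize}
\item all lists with exactly two elements, and
\item all lists $L_y$ of the codebooks $c_Q$, for all $n\le m\log m$, all alphabets of the form $\{1,\dots,k\}$ with $k\le\log m$, and all joint $n$-types $Q$.
\end{itemize}
Counting gives $\log|\mc L_m|=O(m\log^2m)$. This collection does not depend on the channel.

We say that a table $u:\mc L_m\to\{0,1\}^\ell$ \emph{assigns} the value $\alpha$ to the message $i$ if the set
\begin{align*}
\{L\in\mc L_m: i\in L,\ u(L)\ne\alpha\}
\end{align*}
is negligible.

\begin{lemma}[Uniqueness]\label{lem:unique}
A negligible set contains no two-element list. Hence, if $u$ assigns $\alpha$ to $i$ and $\alpha'$ to $i'$, then $\alpha=\alpha'$.
\end{lemma}
\begin{IEEEproof}
Every member $A$ of a light family has $\theta|A|\ge\theta^{-5}>2$, so no two-element list is dense in it. For a two-element list $L\supseteq\{i,i'\}$ we therefore get $\alpha=u(L)=\alpha'$.
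\end{IEEEproof}

\subsection{Examples: three split classes}

\begin{example}[$\fxor(\le S)$]
This is the class \eqref{eq:intro}. The descriptions are truth tables $a,b:\mc M\to\{0,1\}$, the promise is that they differ in at most $S$ entries, and $f_{a,b}=a\oplus b$. The functions that occur are exactly those of the class $\mc F_m^{\mathrm W}(\le S)$ of \cite{ZF}.
\end{example}

\begin{example}[The promise class $\fprom$]
Let $\ell=2m+\lceil\log|\mc L_m|\rceil$. The \emph{label} $\bar\imath\in\{0,1\}^\ell$ of a message $i$ is $i$ padded with zeros. The descriptions are tables $u_1,u_2:\mc L_m\to\{0,1\}^\ell$, and we put $u=u_1\oplus u_2$. The function equals $1$ at $i$ if and only if $\bar\imath$ is an entry of $u$. The promise is that whenever a label $\bar\imath$ is an entry of $u$, the table $u$ assigns $\bar\imath$ to $i$. By Lemma \ref{lem:unique}, the weight is at most one.
\end{example}

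To remove the promise, we let the assigned value serve as an address, at which a proof of the assignment is stored. This is the cheat sheet construction of \cite{ABK,Anshu}. The proof is encoded as in \cite{ALMSS}, so that it can be checked on additively shared data \cite{BBCGI}. We claim no novelty for this way of removing a promise.

\begin{lemma}[Quadratic equations]\label{lem:quad}
There is a system of at most $N$ equations of degree at most two in $w\in\mathbb F_2^N$, with $\log N=O(m\log^2m)$, such that a table $u:\mc L_m\to\{0,1\}^t$ assigns $\alpha$ to $i$ if and only if the string $(i,\alpha,u)$ is a prefix of a solution.
\end{lemma}
\begin{IEEEproof}
A light family has at most $2^m$ members, so it can be written with $2^{2m}$ bits. A NAND circuit of size polynomial in $2^m|\mc L_m|$ can check that a given family is light and witnesses the assignment. Introduce one variable for each input bit and each gate. Impose $w_j=1+w_kw_l$ for each gate $j$ with inputs $k,l$, and require the output to be $1$.
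\end{IEEEproof}

A \emph{certificate for $(i,\alpha,u)$} is a pair $(w,ww^{\mathsf T})$, where $w$ is a solution with prefix $(i,\alpha,u)$.

\begin{example}[The total class $\ftot$]
The descriptions are arbitrary pairs $a=(u_1,v_1)$ and $b=(u_2,v_2)$ of tables
\begin{align*}
u_1,u_2:\mc L_m\to\{0,1\}^t,\qquad v_1,v_2:\{0,1\}^t\to\mathbb F_2^N\times\mathbb F_2^{N\times N}.
\end{align*}
With $u=u_1\oplus u_2$ and $v=v_1\oplus v_2$, define
\begin{align*}
f_{a,b}(i)=1\iff v(\alpha)\text{ is a certificate for }(i,\alpha,u)\text{ for some }\alpha\in\{0,1\}^t.
\end{align*}
By Lemma \ref{lem:unique}, at most one address $\alpha$ can qualify, and $v(\alpha)$ names only one message. The weight is again at most one.
\end{example}

\subsection{Connection to the undivided receiver and to shared randomness}

With an unlimited bus, the two nodes act as the single receiver of \cite{ZF}. The classes $\fprom$ and $\ftot$ then reduce to identification, and $O(\log m)$ channel uses suffice \cite{AD}. They are thus identification problems in which the identity to be tested is stored in distributed form.

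Two features of the model are necessary for any gain over separation. First, the transmitter must not share unlimited randomness with the gateway, since the channel could then be simulated at rate $C$ \cite[Theorem 1(b)]{BDHSW}. Second, the descriptions must be long. For any fixed increase in the error, Newman's sampling argument \cite{Newman} shortens a shared random string to $O(\log(m+\log|\mc D|))$ bits, which the transmitter can choose and send. Hence $\cbfc=\csep$ whenever the descriptions have length $2^{o(m)}$. The cost of Newman's argument when functions are part of the input also plays a role in \cite{GS}, for noiseless communication.

\section{Main results}

\begin{theorem}[A characterization of $\cbfc$ and of the largest gain]\label{thm:capacity}
Let $W$ be a DMC with $C>0$.
\begin{enumerate}
\item For the total classes $\{\ftot\}_m$,
\begin{align*}
\cbfc=\cwy\qquad\text{and}\qquad\csep=C .
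\end{align*}
Every rate below $\cwy$ is achievable with three bus messages of total length $O(m\log^2m)$. For $R>\cwy$, every sequence of codes with $n=\lceil m/R\rceil$ and $B\le2^{\sqrt m}$ has $\liminf_m(\lambda_1+\lambda_2)\ge1$.
\item The same holds for the promise classes $\{\fprom\}_m$, and for these one-way codes suffice.
\item For every sequence of split classes, $\csep\le\cbfc\le(\cwy/C)\,\csep$.
\end{enumerate}
\end{theorem}

Thus $\cwy/C$ is exactly the largest factor by which joint coding can outperform separation. The next result identifies the channels for which this factor is one.

\begin{proposition}[Channels for which separation is always optimal]\label{prop:when}
For a DMC with $C>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cbfc=\csep$ for every sequence of split classes.
\item[(b)] $\cwy=C$.
\item[(c)] There are inputs $x_1,\dots,x_k$ whose output distributions have disjoint supports, and every $W(\cdot|x)$ is a convex combination of these $k$ distributions.
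\end{itemize}
\end{proposition}

Under condition (c), one use of $W$ and one noiseless $k$-ary symbol can simulate each other exactly. We turn to the classes defined by Hamming weight alone.

\begin{theorem}[Weight classes behind a gateway]\label{thm:weight}
Let $\gamma\in(0,1)$ and $S=\lfloor2^{\gamma m}\rfloor$. Consider $\{\fxor(\le S)\}_m$, with only one-way codes allowed in Definition \ref{def:capacity}. For every DMC with $C>0$,
\begin{align*}
\csep=\max\Big\{C,\frac{C}{2\gamma}\Big\}\qquad\text{and}\qquad\cbfc\le\frac C\gamma .
\end{align*}
For the binary erasure channel of capacity $C$ and every $\delta\in(0,1/2)$,
\begin{align}
\cbfc\ge\min\Big\{1-h_2(\delta),\ \frac C\gamma\log\frac1{1-\delta}\Big\}. \label{eq:bec}
\end{align}
In particular, $\cbfc/C\to1/\gamma$ for erasure channels as $C\to0$.
\end{theorem}

Both theorems rest on the following achievability and converse results.

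\begin{theorem}[Achievability: lists that avoid every negligible set]\label{thm:ach}
Let $W$ be a DMC, $0<R<\cwy$ and $n=\lceil m/R\rceil$. For all large $m$ there are codewords $c(i)\in\mc X^n$ and lists $L_y\in\mc L_m$, $y\in\mc Y^n$, such that
\begin{align*}
W^n\big(\{y: i\in L_y,\ L_y\notin\mc N\}\,\big|\,c(i)\big)\ge1-o(1),
\end{align*}
uniformly over all messages $i$ and all negligible sets $\mc N$.
\end{theorem}

\begin{theorem}[Converse for digital codes]\label{thm:conv}
There is a sequence $\varepsilon_m\to0$ such that a digital code with $K$ symbols and $B\le2^{\sqrt m}$ has $\lambda_1+\lambda_2\ge1-\varepsilon_m$ in each of the following cases:
\begin{itemize}
\item[(a)] the class is $\fprom$ or $\ftot$, and $K\le\theta^72^m$;
\item[(b)] the class is $\fxor(\le S)$, the code is one-way, and $K\le\theta^4\min\{2^m,S^2\}$.
\end{itemize}
This holds even if the gateway and the controller share random bits with each other.
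\end{theorem}

The contrast between these two results explains the gain. A digital link confines the message to one of a limited number of sets, which are fixed by the code. The two nodes can make use only of lists that are dense in these sets. Unless the link carries almost the whole message, those lists form a negligible set for most messages, and a worst-case table is useless on all of them. Channel noise produces a list that cannot be anticipated in this way, at all rates below $\cwy$. Table \ref{table} summarizes the results.

\begin{table}[htb]
\centering
\begin{tabular}{llcc}
\toprule
Class & Channel & Separation rate & Computation capacity\\
\midrule
$\ftot$, $\fprom$ & any DMC & $C$ & $\cwy$\\
$\ftot$, $\fprom$ & binary erasure, $C\ge1/2$ & $C$ & $1$\\
$\ftot$, $\fprom$ & binary erasure, $C<1/2$ & $C$ & at least $h_2(C)$\\
\midrule
$\fxor(\le2^{\gamma m})$, one-way & noiseless & $\max\{C,C/(2\gamma)\}$ & $\max\{C,C/(2\gamma)\}$\\
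$\fxor(\le2^{\gamma m})$, one-way & binary erasure, $C\to0$ & $\max\{C,C/(2\gamma)\}$ & $(1-o(1))\,C/\gamma$\\
\bottomrule
\end{tabular}
\caption{Message bits per channel use with a split receiver.}
\label{table}
\end{table}

We add some comments.
\begin{itemize}
\item Part 3) of Theorem \ref{thm:capacity} is a direct consequence of Lemma \ref{lem:sim}. The new content is that this bound is attained, for all channels at once, by a Boolean problem without a promise.
\item The second and third rows of the table use the common information of the erasure channel with uniform input \cite{Cuff}. For the binary symmetric channel with crossover probability $(1-\rho)/2$, Wyner's formula \cite{Wyner} gives $\cwy\ge1+h_2(\frac{1-\rho}2)-2h_2(\frac{1-\sqrt\rho}2)$. Hence $\cwy/C\ge(2-o(1))/\rho$ as $\rho\to0$.
\item For $\gamma=1/2$ and the erasure channel with $C=0.01$, the choice $\delta=0.42$ in \eqref{eq:bec} gives $\cbfc\ge1.57\,\csep$.
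\item The term $S^2$ in Theorem \ref{thm:conv}(b) is caused by the split. For an undivided receiver, the transmitter can send the probe location of the one-probe membership scheme of \cite{BMRV}, which has $O(mS)$ locations at any fixed error probability.
\item We do not know whether a total class can attain the gain $\cwy/C$ with one-way codes (but see Remark \ref{rem:line}). The exact value of $\cbfc$ in Theorem \ref{thm:weight} for a general channel also remains open. No claim is made about computational efficiency.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:capacity} and Theorem \ref{thm:weight}}

Theorems \ref{thm:ach} and \ref{thm:conv} are proved in Section \ref{sec:proofs}, and Proposition \ref{prop:when} in Appendix B.

\begin{IEEEproof}[Proof of Theorem \ref{thm:capacity}]
\textbf{(General bounds.)} If $R$ is achievable over the noiseless binary channel, then a transmission code with small maximal error makes every rate below $RC$ achievable over $W$. Conversely, let $R$ be achievable over $W$. Let the transmitter apply the first map of Lemma \ref{lem:sim}, and the gateway the second. This gives a digital code with $K\le2^{n(\cwy+\delta)}$, and each error probability grows by at most $\epsilon$. So $R_0\ge R/(\cwy+\delta)$ for all $\delta>0$, which proves part 3).

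\textbf{(Strong converse.)} Let $R>\cwy+\delta$ and $n=\lceil m/R\rceil$. The digital code just described has $K\le\theta^72^m$ for large $m$, because $t=o(m)$. Theorem \ref{thm:conv}(a) gives $\lambda_1+\lambda_2\ge1-\varepsilon_m-2\epsilon$, where $\epsilon>0$ is arbitrary.

\textbf{(Encoder.)} Let $R<\cwy$. The transmitter sends the codeword $c(i)$ of Theorem \ref{thm:ach}. It then sends $i$ by an identification code of length $\lceil\sqrt m\rceil$. Since $C>0$, there are such codes for $2^m$ messages with both error probabilities tending to zero \cite{AD}. The second block does not affect the asymptotic rate. Given $i$, its output is independent of the list $L$ obtained from the first block. By Theorem \ref{thm:ach}, uniformly in $u$, $\alpha$ and $i$,
\begin{align}
\text{if $u$ assigns $\alpha$ to $i$, then }\Pr[u(L)=\alpha\mid i]\ge1-o(1). \label{eq:read}
\end{align}

\textbf{(Decoder for $\fprom$.)} The gateway sends the name of $L$, the entry $u_1(L)$ and the output of the second block. The controller outputs $1$ if $u(L)$ is the label of a message $i'$ and the identification decoder for $i'$ accepts. If $f(i)=1$, this happens with probability $1-o(1)$, by the promise and \eqref{eq:read}. If $f(i)=0$, any such $i'$ differs from $i$, so the decoder accepts with probability $o(1)$.

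\textbf{(Decoder for $\ftot$.)} The gateway sends the same first message, and the controller returns $\alpha=u(L)$. The two nodes now hold additive shares of $u$ and of $(w,Z):=v(\alpha)$. Let $i'$ be the first $m$ bits of $w$. The pair $(w,Z)$ is a certificate for $(i',\alpha,u)$ if and only if $Z=ww^{\mathsf T}$ and at most $2N$ affine conditions $e_j(u,w,Z)=0$, $j=1,2,\dots$, hold. These conditions say that $w$ continues with $(\alpha,u)$, and that the equations of Lemma \ref{lem:quad} hold with $Z_{kl}$ in place of $w_kw_l$.

Let $\mathbb F$ be a field of characteristic two with $2^mN\le|\mathbb F|<2^{m+1}N$. The gateway draws independent uniform $r_1,r_2\in\mathbb F$, and the nodes test whether
\begin{align}
\sum_je_jr_1^j=0\qquad\text{and}\qquad
\sum_{k,l}Z_{kl}r_1^kr_2^l=\Big(\sum_kw_kr_1^k\Big)\Big(\sum_lw_lr_2^l\Big). \label{eq:test}
\end{align}
Each of the four sums is $\mathbb F_2$-affine in $(u,w,Z)$. It is therefore enough for the gateway to send $r_1,r_2$, the linear parts of the sums evaluated on its own shares, and its share of $i'$. A certificate always passes the test. For any other $(w,Z)$, one of the two tests compares distinct polynomials of degree at most $2N$. By the Schwartz--Zippel lemma, it is passed with probability at most $2N/|\mathbb F|\le2^{1-m}$.

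The controller outputs $1$ if \eqref{eq:test} holds and the identification decoder for $i'$ accepts. If $f(i)=1$, then by \eqref{eq:read} the nodes open the cell containing the certificate for $i$ with probability $1-o(1)$, and the output is $1$ with probability $1-o(1)$. If $f(i)=0$, then either $v(\alpha)$ is not a certificate for $(i',\alpha,u)$, or $i'\ne i$. In both cases the output is $1$ with probability $o(1)$.

Both decoders use $O(m\log^2m)$ bits on the bus. Hence $\cbfc=\cwy$ for both sequences. The noiseless binary channel has $\cwy=1$, so $R_0=1$ and $\csep=C$.
\end{IEEEproof}

\begin{remark}[An acyclic network]\label{rem:line}
The decoder for $\ftot$ also runs on a line of three nodes with one-way links. The first node observes the channel and holds $u_1$, the second holds $(u_2,v_2)$, and the third holds $v_1$ and decides. The first node draws $r_1,r_2$ and adds its contribution to \eqref{eq:test}, which does not depend on $\alpha$, to its message. The second forwards this message together with $\alpha$ and its own contributions. The converse still applies, because merging the first and third nodes gives a split BFC code, at the cost of one bit for the decision. So the gain $\cwy/C$ occurs for a total function on a line network with two relays.
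\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:weight}]
Suppose that the channel output, of length $O(m)$, determines a list $L$ such that, uniformly in the message $i$,
\begin{align}
\Pr[i\in L\mid i]\to1\qquad\text{and}\qquad S\max_{j\ne i}\Pr[j\in L\mid i]\to0. \label{eq:list}
\end{align}
The gateway forwards the channel output. It reads $a|_L$ as the coefficients of a polynomial over the field with $2^{2m}$ elements, and sends a random point and the value at that point. The controller outputs $1$ if $b|_L$ gives a different value. If $f(i)=1$ and $i\in L$, the difference is detected with probability at least $1-2^{-m}$. If $f(i)=0$, then $a|_L=b|_L$ with probability $1-o(1)$, by a union bound over $f^{-1}[1]$. So \eqref{eq:list} yields a one-way code with vanishing errors and $B=O(m)$.

\textbf{(Separation rate.)} Over a noiseless link, sending $i$ takes $m$ bits. Alternatively, use a Reed--Solomon tag, as in \cite{HYZ}. Read $i$ as a polynomial of degree less than $m$ over a field of size $q\in[m^2S,2m^2S)$, and send a random point and the value there. The list of consistent messages satisfies \eqref{eq:list}, since $Sm/q\le1/m$. This takes $2\gamma m+O(\log m)$ bits. Theorem \ref{thm:conv}(b) shows that $\min\{1,2\gamma\}m-o(m)$ bits are necessary. Hence $R_0=\max\{1,1/(2\gamma)\}$.

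\textbf{(Upper bound.)} For a function $f$ of weight $S$, take $a=0$ and $b=f$. Let its decoding set consist of the channel outputs on which the protocol outputs $1$ with probability at least $1/2$. This is a BFC code in the sense of \cite{ZF}, with errors at most $2\lambda_1$ and $2\lambda_2$. By \cite[Theorem 3]{ZF}, if these errors sum to less than one, then $mS\le2^{n(C+\eta)}$ for every $\eta>0$ and all large $m,n$. Hence $\cbfc\le C/\gamma$.

\textbf{(Erasure channel.)} Let $R$ be smaller than the right side of \eqref{eq:bec}, and choose $C'<C$ with $\gamma R<C'\log\frac1{1-\delta}$. By the Gilbert--Varshamov bound, for large $m$ there are $2^m$ binary codewords of length $n=\lceil m/R\rceil$ at mutual distance at least $\delta n$. Let $L$ be empty if fewer than $C'n$ symbols arrive, which has probability $o(1)$. Otherwise let $L$ consist of the messages whose codewords agree with the received symbols. Given that $r$ symbols arrive, their positions form a uniform $r$-subset. It misses a fixed set of at least $\delta n$ positions with probability at most $(1-\delta)^r$. Since $S(1-\delta)^{C'n}\to0$, condition \eqref{eq:list} holds. This proves \eqref{eq:bec}. Letting $C\to0$ and then $\delta\to1/2$ gives the last claim.
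\end{IEEEproof}

\section{Proof of Theorem \ref{thm:ach} and Theorem \ref{thm:conv}}\label{sec:proofs}

\subsection{Proof of achievability}

Choose $\pi=P\times W$ with $J(\pi)>R$. All entropies below refer to $\pi$. Let $Q$ be a joint $n$-type within $1/n$ of $\pi$ in every entry. Write $\mc T=\mc T_Q$, $G=G_Q$ and $G_x=\{y:(x,y)\in G\}$. By Chebyshev's inequality, $W^n(G_x|x)\to1$ uniformly in $x\in\mc T$. The standard bounds for types and the continuity of entropy \cite[Chapter 2]{CK} give a number $\Delta=O(n^{0.6}\log n)=o(t)$ such that
\begin{align}
|\mc T|\ge2^{nH(X)-\Delta},\qquad |G_x|\le2^{nH(Y|X)+\Delta},\qquad W^n(y|x)\le2^{-nH(Y|X)+\Delta}\ \text{ for }(x,y)\in G. \label{eq:types}
\end{align}

The main step is a bound on the quantity $\Phi$ of \eqref{eq:phi}. There are too many sets $A$ for a direct union bound, so we first capture each of them by a set that is determined by a small sample of outputs.

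\begin{lemma}\label{lem:phi}
For all large $m$, $\Phi(c_Q)\le\theta^{-5}2^{nH(Y|X)}$.
\end{lemma}
\begin{IEEEproof}
Since $c_Q$ minimizes $\Phi$, it suffices to find one such codebook. Put $s=n^2\theta^{-2}$. For a tuple $\mathbf y=(y_1,\dots,y_s)$ of elements of $\mc Y^n$, let
\begin{align*}
E(\mathbf y):=\big\{x\in\mc T: (x,y_j)\in G\text{ for at least }3\theta s/8\text{ indices }j\big\}.
\end{align*}
Draw the codewords independently and uniformly from $\mc T$. The number $\nu$ of messages with $c(i)\in E(\mathbf y)$ is binomial with mean $\mu=2^m|E(\mathbf y)|/|\mc T|$. As $\E\,2^\nu\le e^\mu\le2^{2\mu}$, we have $\Pr[\nu\ge2\mu+n^2s]\le2^{-n^2s}$. There are $|\mc Y|^{ns}$ tuples. So for large $n$ there is a codebook with
\begin{align}
|\{i:c(i)\in E(\mathbf y)\}|\le2^{m+1}\frac{|E(\mathbf y)|}{|\mc T|}+n^4\theta^{-2}\qquad\text{for all }\mathbf y. \label{eq:spread}
\end{align}

Fix a nonempty set $A$ for which $\Gamma=\Gamma(A)$ is nonempty, and put $d(x)=|G_x\cap\Gamma|/|\Gamma|$. Then
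\begin{align*}
\frac1{|A|}\sum_{i\in A}d(c(i))=\frac1{|\Gamma|}\sum_{y\in\Gamma}\frac{|L_y\cap A|}{|A|}\ge\theta .
\end{align*}
This has two consequences. Some codeword has $d\ge\theta$, so $|\Gamma|\le\theta^{-1}2^{nH(Y|X)+\Delta}$ by \eqref{eq:types}. Also, at least $\theta|A|/2$ messages have $d(c(i))\ge\theta/2$.

Sample $y_1,\dots,y_s$ independently and uniformly from $\Gamma$. For each $x\in\mc T$, Hoeffding's inequality shows that the fraction of samples in $G_x$ differs from $d(x)$ by more than $\theta/8$ with probability at most $2e^{-n^2/32}$. For large $n$, some tuple $\mathbf y$ is therefore accurate to within $\theta/8$ for all $x\in\mc T$ simultaneously. The set $E=E(\mathbf y)$ contains every $x$ with $d(x)\ge\theta/2$, and every $x\in E$ has $d(x)\ge\theta/4$.

Hence a fraction at least $\theta/4=2^{-o(n)}$ of $E\times\Gamma$ lies in $G$. For large $m$, Lemma \ref{lem:rect} gives $|E||\Gamma|\le2^{n(H(X,Y)-R)}$. Combining this with \eqref{eq:spread}, \eqref{eq:types} and $m\le nR$, we obtain
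\begin{align*}
\frac\theta2|A||\Gamma|\le2^{m+1}\frac{|E||\Gamma|}{|\mc T|}+n^4\theta^{-2}|\Gamma|\le\big(2+n^4\theta^{-3}\big)\,2^{nH(Y|X)+\Delta}.
\end{align*}
The lemma follows, because $6n^42^\Delta\le\theta^{-1}$ for large $m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Use $c=c_Q$ and its lists $L_y$, which belong to $\mc L_m$ for large $m$. When $c(i)$ is sent, the output $y$ lies in $G_{c(i)}$ with probability $1-o(1)$, and then $i\in L_y$. Let $\mc A$ be a light family that witnesses that $\mc N$ is negligible. If $L_y\in\mc N$, then $y\in\Gamma(A)$ for some $A\in\mc A$. By \eqref{eq:types} and Lemma \ref{lem:phi}, the probability that $y\in G_{c(i)}$ and $L_y\in\mc N$ is at most
\begin{align*}
\sum_{A\in\mc A}|\Gamma(A)|\,2^{-nH(Y|X)+\Delta}\le\theta^{-5}2^\Delta\sum_{A\in\mc A}\frac1{|A|}\le\theta\,2^\Delta\to0 .
\end{align*}
\end{IEEEproof}

\subsection{Proof of the converse}

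Fix a digital code with $K\le2^m$ symbols, and let the message $\ri$ be uniform on $\mc M$. All terms $o(1)$ in this subsection are bounded by functions of $m$ alone.

\textbf{Making the posteriors uniform.} Write the probability that message $i$ produces symbol $k$ in binary, as $\sum_{j\ge1}2^{-j}d_j(k,i)$ with $d_j(k,i)\in\{0,1\}$. We may assume that the encoder draws $\kappa=(k,j)$ with probability $2^{-j}d_j(k,i)$ and sends $k$. Given $\kappa$, the message is uniform on
\begin{align*}
A_\kappa:=\{i:d_j(k,i)=1\}.
\end{align*}
Let $\mc K$ be the set of pairs with $j\le2m$ and $A_\kappa\ne\emptyset$. Then $|\mc K|\le2mK$ and $\Pr[\kappa\notin\mc K]\le K2^{-2m}\le2^{-m}$.

\textbf{Plan.} For each class we define Experiments $0$ and $1$. Each draws $(a,b)$ given $\ri$, conditionally independently of $\kappa$. In Experiment $z$, with probability $1-o(1)$, the promise holds and $f_{a,b}(\ri)=z$. The probabilities of the output $1$ in the two experiments then differ by at least $1-\lambda_1-\lambda_2-o(1)$. It remains to show that they differ by $o(1)$. For this we condition on $\kappa$, discarding values of total probability $o(1)$. We also fix all coins of the two nodes, shared or not. What remains is a deterministic protocol on $(a,b)$.

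We begin with a version of the cut-and-paste argument of \cite{BJKS}.

\begin{lemma}[Shifts]\label{lem:shift}
Let $\Pi$ be the transcript of a private-coin protocol on independent uniform inputs $\xi_1,\xi_2\in\{0,1\}^r$, and let $P$ be its law. For $j=1,2$, let $\delta_j(\tau)$ be the total variation distance from uniform of the law of $\xi_j$ given $\Pi=\tau$. Let $P_\zeta$ be the law of the transcript on the inputs $(\xi_1,\xi_1\oplus\zeta)$. Then, for every $\zeta\in\{0,1\}^r$,
\begin{align*}
\|P-P_\zeta\|\le\E_P[\delta_1(\Pi)+\delta_2(\Pi)]\le\sqrt{I(\xi_1;\Pi)}+\sqrt{I(\xi_2;\Pi)} .
\end{align*}
\end{lemma}
\begin{IEEEproof}
The probability of a transcript $\tau$ on inputs $(x_1,x_2)$ is a function of $x_1$ times a function of $x_2$. If $P(\tau)>0$, it therefore equals $P(\tau)\phi_1(x_1)\phi_2(x_2)$, where $\phi_j$ is the density of $\xi_j$ given $\tau$ with respect to the uniform law. For nonnegative numbers, $\phi_1\phi_2\ge1-(1-\phi_1)_+-(1-\phi_2)_+$. Averaging over $x_1$ with $x_2=x_1\oplus\zeta$ gives
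\begin{align*}
P_\zeta(\tau)\ge P(\tau)\big(1-\delta_1(\tau)-\delta_2(\tau)\big).
\end{align*}
Summing $(P(\tau)-P_\zeta(\tau))_+$ over $\tau$ proves the first inequality. The second follows from the inequalities of Pinsker and Jensen.
\end{IEEEproof}

\textbf{Planted tables.} Suppose that $K\le\theta^72^m$. For each message $i$, define
\begin{align*}
\mc A_i&:=\{A_\kappa:\kappa\in\mc K,\ i\in A_\kappa\},\\
\mc P_i&:=\{L\in\mc L_m: i\in L\text{ and $L$ is dense in no member of }\mc A_i\}.
\end{align*}
We have $\E\sum_{A\in\mc A_\ri}1/|A|\le|\mc K|2^{-m}\le2m\theta^7$. By Markov's inequality, $\mc A_\ri$ is light with probability at least $1-2m\theta$. Moreover,
\begin{align}
\Pr[L\in\mc P_\ri\mid\kappa]\le\theta\qquad\text{for all }\kappa\in\mc K\text{ and }L\in\mc L_m. \label{eq:rare}
\end{align}
Indeed, this probability is zero if $L$ is dense in $A_\kappa$. Otherwise it is at most $|L\cap A_\kappa|/|A_\kappa|<\theta$.

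To \emph{plant $\alpha$ at $i$} means to draw $u_1$ uniformly, to set $u_2(L)=u_1(L)\oplus\alpha$ for $L\in\mc P_i$, and to draw the other entries of $u_2$ independently and uniformly. If $\mc A_i$ is light, then $u_1\oplus u_2$ assigns $\alpha$ to $i$.

\begin{lemma}[Planting cannot be detected]\label{lem:plant}
Consider a private-coin protocol of at most $B'$ bits on tables $u_1,u_2:\mc L_m\to\{0,1\}^\ell$, for any $\ell$. Let $P$ be the law of its transcript on independent uniform tables, and let $P_{i,\alpha}$ be the law when $\alpha$ is planted at $i$. For every $\kappa\in\mc K$,
\begin{align*}
\frac1{|A_\kappa|}\sum_{i\in A_\kappa}\max_\alpha\|P-P_{i,\alpha}\|\le2\sqrt{\theta B'} .
\end{align*}
\end{lemma}
\begin{IEEEproof}
For fixed $i$, regard the restrictions of the tables to $\mc P_i$ as the inputs, and all other entries as private coins. Lemma \ref{lem:shift} gives
\begin{align*}
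\max_\alpha\|P-P_{i,\alpha}\|\le\sum_{j=1}^2\sqrt{I(u_j|_{\mc P_i};\Pi)},
\end{align*}
where the informations refer to independent uniform tables. We now argue as in Shearer's lemma. Order $\mc L_m$, and put $\iota_L=I\big(u_j(L);\Pi\mid (u_j(L'))_{L'<L}\big)$. Then $\sum_L\iota_L=I(u_j;\Pi)\le B'$. Since the entries are independent, conditioning on further entries cannot decrease the information that $\Pi$ gives about $u_j(L)$. The chain rule thus yields $I(u_j|_{\mc P_i};\Pi)\le\sum_{L\in\mc P_i}\iota_L$. By \eqref{eq:rare}, the average of this sum over $i\in A_\kappa$ is at most $\theta B'$. Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}(a)]
We append the output to the transcript $\Pi$, which then has at most $B+1$ bits.

\textbf{(The class $\fprom$.)} In Experiment $0$ the tables are independent and uniform. In Experiment $1$ the label of $\ri$ is planted at $\ri$. In either case, the probability that some uniformly distributed entry of $u$ is a label is at most $|\mc L_m|2^{m-\ell}\le2^{-m}$. If $\mc A_\ri$ is light, the planted label is assigned to $\ri$, and it occurs in $u$ by Lemma \ref{lem:unique}. So the experiments are as required in the plan. By Lemma \ref{lem:plant}, their transcripts given $\kappa\in\mc K$ are at distance at most $2\sqrt{\theta(B+1)}=o(1)$.

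\textbf{(The class $\ftot$.)} Draw $\alpha\in\{0,1\}^t$ uniformly and independently of $(\ri,\kappa)$, and plant it at $\ri$. Write $\Omega=(\ri,\alpha,u_1,u_2)$. In Experiment $0$, the tables $v_1,v_2$ are uniform and independent of each other and of everything else. Experiment $1$ is the same, except that
\begin{align*}
v_2(\alpha)=v_1(\alpha)\oplus\zeta(\Omega),
\end{align*}
where $\zeta(\Omega)$ is a certificate for $(\ri,\alpha,u)$ if one exists, and zero otherwise. In Experiment $1$, $f(\ri)=1$ whenever $\mc A_\ri$ is light. In Experiment $0$, some entry of $v$ has the form $(w,ww^{\mathsf T})$ with probability at most $2^{t-N^2}=o(1)$.

Fix $\kappa\in\mc K$ and the coins. All probabilities and expectations below refer to Experiment $0$. The inputs that lead to a given transcript form a rectangle $\mc R_1\times\mc R_2$. Given $(\Omega,\Pi)$, the table $v_j$ is therefore uniform on $\{v_j:(u_j,v_j)\in\mc R_j\}$. This law depends only on $(u_j,\Pi)$, so node $j$ can compute it. Let $D_j$ be its divergence from the uniform law. For an address $\beta$, let $\delta_j(\beta)$ be the distance from uniform of the entry $v_j(\beta)$ under this law. Pinsker's inequality and the subadditivity of entropy give
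\begin{align}
\sum_\beta\delta_j(\beta)^2\le D_j,\qquad \E D_j=I(v_j;\Pi\mid\Omega)\le B+1. \label{eq:cells}
\end{align}
For fixed $\Omega$, apply Lemma \ref{lem:shift} with the inputs $v_1(\alpha),v_2(\alpha)$, the other entries serving as private coins. Averaging over $\Omega$ shows that the transcripts of the two experiments are at distance at most
\begin{align}
\E[\delta_1(\alpha)+\delta_2(\alpha)]. \label{eq:dist}
\end{align}

To bound this, extend the protocol. Let $g=\lceil2^{t/2}\rceil$, and let each node $j$ announce $g$ addresses with the largest values of $\delta_j$. The extended protocol has at most $B'=B+1+2gt$ bits. Its transcript determines the set $\Lambda$ of announced addresses, and $|\Lambda|\le2g$. If the tables $u_1,u_2$ were independent and uniform, an independent uniform address would lie in $\Lambda$ with probability at most $2g\theta$. Lemma \ref{lem:plant}, with $v_1,v_2$ as private coins, therefore gives
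\begin{align*}
\Pr[\alpha\in\Lambda]\le2g\theta+2\sqrt{\theta B'}=o(1).
\end{align*}
If $\alpha\notin\Lambda$, then $\delta_j(\alpha)^2\le D_j/g$ by \eqref{eq:cells}. So \eqref{eq:dist} is at most
\begin{align*}
2\Pr[\alpha\in\Lambda]+2\sqrt{(B+1)/g}=o(1),
\end{align*}
where we used $B\le2^{\sqrt m}$ and $\sqrt m=o(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}(b)]
The idea is to hide the message among about $1/\theta$ other entries on which the tables are independent, inside every set $A_\kappa$ that contains it. Let $\mc K'=\{\kappa\in\mc K:|A_\kappa|\ge1/\theta\}$. The sets $A_\kappa$ with $\kappa\in\mc K\setminus\mc K'$ cover at most $2mK/\theta\le2m\theta^32^m$ messages. Hence $\kappa\in\mc K'$ with probability $1-o(1)$.

Given $\ri=i$, form a random set $V$ that contains $i$, and that contains each $j\ne i$ independently with probability
\begin{align*}
p_i(j):=\max\Big\{\frac1{\theta|A_\kappa|}:\kappa\in\mc K',\ i,j\in A_\kappa\Big\},
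\end{align*}
where an empty maximum is zero. Draw $a$ uniformly and independently. In Experiment $z$, set $b(\ri)=a(\ri)\oplus z$, draw $b$ independently and uniformly on $V\setminus\{\ri\}$, and set $b=a$ outside $V$. Then $f(\ri)=z$.

We check the promise. The sets $A_\kappa$ of size at least $2^m/(\theta^2S)$ give values at most $\theta S2^{-m}$ in the maximum. Together they contribute at most $\theta S$ to $\sum_jp_i(j)$. Any other set contributes at most $1/\theta$, and only if it contains $\ri$, which has probability at most $1/(\theta^2S)$. Hence
\begin{align*}
\E|V\setminus\{\ri\}|\le\theta S+\frac{2mK}{\theta^3S}\le(2m+1)\theta S .
\end{align*}
By Markov's inequality, $|V|\le S$ with probability $1-o(1)$.

Fix $\kappa\in\mc K'$ and the coins, and put $A=A_\kappa$ and $p=1/(\theta|A|)$. The gateway's message $\Pi$ is now a function of $a$. Since $p_i(j)\ge p$ for distinct $i,j\in A$, we can generate $V$ in two stages. First, $V_0$ consists of $\ri$ and of each other element of $A$ independently with probability $p$. Then further elements are added, with probabilities that depend only on $\ri$. For $i\in F\subseteq A$,
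\begin{align*}
\Pr[\ri=i,\ V_0=F]=\frac1{|A|}\,p^{|F|-1}(1-p)^{|A|-|F|}.
\end{align*}
So $\ri$ is uniform on $V_0$ given $V_0$. The pair $(\ri,V_0)$ is independent of $a$.

We finish as in the one-way lower bound for the index function \cite{KNR}. The bits of $a$ are independent, so $\sum_{i\in F}I(a(i);\Pi,a|_{\mc M\setminus F})\le B$ for every $F$. With $\Sigma=(\Pi,\ri,V_0,a|_{\mc M\setminus V_0})$, it follows that
\begin{align*}
I(a(\ri);\Sigma)\le B\,\E\frac1{|V_0|}=B\,\frac{1-(1-p)^{|A|}}{p|A|}\le B\theta .
\end{align*}
By Pinsker's inequality, the laws of $(\Sigma,a(\ri)\oplus z)$ for $z=0$ and $z=1$ are at distance at most $2\sqrt{B\theta}=o(1)$. The controller sees $(\Pi,b)$, which can be generated from $(\Sigma,a(\ri)\oplus z)$ by a random map that does not depend on $z$. So the output probabilities in the two experiments differ by $o(1)$.
\end{IEEEproof}

\appendix

\subsection{Proof of Lemma \ref{lem:rect}}

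Suppose that the claim fails for some $\epsilon$, with sets $E$ and $\Gamma$. Let $(X^n,Y^n)$ be uniform on the pairs in $E\times\Gamma$ whose joint type is within $\epsilon$ of $\pi$. Then
\begin{align*}
H(X^n,Y^n)\ge\log(|E||\Gamma|)-\epsilon n,\qquad H(X^n)+H(Y^n)\le\log(|E||\Gamma|),
\end{align*}
so $I(X^n;Y^n)\le\epsilon n$. Let $T$ be an independent uniform index in $\{1,\dots,n\}$, and put $U=(T,X^{T-1},Y^{T-1})$. By the chain rule,
\begin{align*}
H(X_T,Y_T|U)=\tfrac1nH(X^n,Y^n),\qquad H(X_T|U)\le\tfrac1nH(X^n),\qquad H(Y_T|U)\le\tfrac1nH(Y^n).
\end{align*}
Hence $I(X_T;Y_T|U)\le\epsilon$ and $H(X_T,Y_T|U)\ge H(\pi)-R-\epsilon$. The law of $(X_T,Y_T)$ is an average of the joint types, so it is within $\epsilon$ of $\pi$.

Consider the points $(q,I_q(X;Y),H(q))$, where $q$ ranges over the distributions on $\mc X\times\mc Y$. They form a compact subset of a Euclidean space, so their convex hull is compact. The hull contains the triple formed by the law of $(X_T,Y_T)$, the information $I(X_T;Y_T|U)$ and the entropy $H(X_T,Y_T|U)$. If the claim fails for every $\epsilon>0$, the hull contains a point $(\pi,0,h)$ with $h\ge H(\pi)-R$. Writing this point as a finite convex combination gives a variable $U$ with $X-U-Y$ and $I(X,Y;U)\le R$, where $(X,Y)\sim\pi$. This contradicts $R<J(\pi)$.

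\subsection{Proof of Proposition \ref{prop:when}}

Statements (a) and (b) are equivalent by Theorem \ref{thm:capacity}. If (c) holds, the channel factors through a variable $U$ with $k$ values, so $\cwy\le\log k\le C$, which gives (b). We prove that (b) implies (c) in two steps.

First let $X$ achieve capacity, and let $U$ attain the minimum in $J$. Since $X-U-Y$,
\begin{align*}
C\ge I(X,Y;U)=I(X;Y)+I(U;X|Y)+I(U;Y|X).
\end{align*}
So both conditional informations vanish, and $P_{U|x,y}=P_{U|x}=P_{U|y}$ on the support of $(X,Y)$. View the support as the edge set of a bipartite graph without isolated vertices, and let $k$ be the number of its connected components. The conditional law of $U$ is constant on each component, so $C=I(X,Y;U)\le\log k$. Choose one input from each component. These inputs $x_1,\dots,x_k$ have disjoint output supports. Hence $\cwy=C=\log k$.

Now let $x_0$ be any other input. Let $X=x_0$ with probability $\epsilon$, and let $X$ be uniform on $\{x_1,\dots,x_k\}$ otherwise. Let $F$ be the indicator of $X=x_0$, and let $U$ attain the minimum in $J$ for this input distribution. Because the supports are disjoint, each value of $U$ is compatible with at most one of $x_1,\dots,x_k$. So $X$ is a function of $(U,F)$, and
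\begin{align*}
\log k\ge I(X,Y;U)=I(F;U)+(1-\epsilon)\log k+I(U;Y|X).
\end{align*}
Since $I(F;U)\ge\epsilon D(P_{U|x_0}\|P_U)$, we obtain
\begin{align*}
D(P_{U|x_0}\|P_U)\le\log k,\qquad \E\,D\big(P_{Y|U}\,\|\,W(\cdot|X)\big)=I(U;Y|X)\le\epsilon\log k .
\end{align*}
Fix $\eta>0$. Let $\mc U$ be the set of values $u$ for which $P_{Y|u}$ is at distance more than $\eta$ from each of $W(\cdot|x_1),\dots,W(\cdot|x_k)$. The second bound and Pinsker's inequality give $P_U(\mc U)\le\epsilon(1+\eta^{-2}\log k)$. The first bound and data processing give
\begin{align*}
P_{U|x_0}(\mc U)\le\frac{1+\log k}{\log(1/P_U(\mc U))},
\end{align*}
which tends to zero as $\epsilon\to0$. Therefore $W(\cdot|x_0)=\sum_uP_{U|x_0}(u)P_{Y|u}$ is within distance $\eta$ of the convex hull of $W(\cdot|x_1),\dots,W(\cdot|x_k)$. This hull is closed and $\eta$ is arbitrary, which proves (c).

\end{document}
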